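# Mathematical Programs with Equilibrium Constraints under the Error Bound Condition: Limits of penalization, a sequential optimality condition and algorithmic consequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Local minimizers of a mathematical program with equilibrium constraints (MPEC) are M-stationary under the error bound condition, yet the convergence theory of MPEC methods rests on other constraint qualifications. We show that this gap is unavoidable for the usual approaches. Consider three inequality constraints together with a constraint given by a closed semialgebraic set. Some penalty or relaxation scheme, fixed independently of the problem functions, guarantees under the error bound that feasible limits of local minimizers of its subproblems are M-stationary if and only if the set is asymptotically convex. For a cone this means convex, so complementarity is excluded. With one inequality and one complementarity constraint, no necessary sequential optimality condition that only restricts constraint values and multipliers implies even weak stationarity under the error bound.

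We then give a sequential optimality condition that uses the linearized constraints and implies M-stationarity under either the error bound or the cone-continuity property. An associated method has only B-stationary limit points and needs $O(\varepsilon^{-2})$ iterations, assuming locally Lipschitz derivatives, a feasible starting point, a bounded level set and the error bound. With $m$ complementarity constraints, each of its subproblems reduces to $2^m$ convex programs. Under the Strong Exponential Time Hypothesis, no method that returns polynomially bounded multipliers can improve the base 2.

## 1 Introduction

We are concerned with the MPEC

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& g(x)\le 0,\quad h(x)=0,\quad 0\le H(x)\perp G(x)\ge 0,\end{array}\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$, $h:\mathbb R^n\to\mathbb R^q$ and $H,G:\mathbb R^n\to\mathbb R^m$ are of class $C^1$.

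A central constraint qualification (CQ) for (1) is the *error bound condition* (EB), also called metric subregularity or calmness. It asks that the distance to the feasible set be at most a multiple of the constraint violation. It makes local minimizers M-stationary [28, 22].

The convergence of algorithms is proved under different hypotheses. Building on the approximate KKT condition (AKKT) and the cone-continuity property of nonlinear programming [2, 5], Ramos [24] introduced the sequential optimality condition MPEC-AKKT and its companion CQ, MPEC-CCP. He showed that MPEC-CCP is independent of MPEC-pseudonormality and MPEC-quasinormality, both of which imply EB [14]. Much of the later work also relies on forms of cone continuity [4, 22, 17].

For nonlinear programs the two theories have recently met. Andreani, Haeser, Prado and Secchin [3] proved, for constraints with locally Lipschitz derivatives, that EB is the weakest CQ that keeps the multipliers of a safeguarded augmented Lagrangian method bounded. The closest result for MPECs known to us, by Andreani, da Rosa and Secchin [1], uses CQs of quasinormality type. One might expect that a better penalty function, relaxation or sequential condition would reach EB for MPECs too.

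We prove that this expectation is false, and we determine what is needed instead. The obstruction is already present in

$$\begin{array}{ll}\text{minimize}& -t\\ \text{subject to}& 3\xi-7t^2\le0,\quad -\xi\le0,\quad -2\xi\le0,\quad 0\le 3t^2-\xi\perp\xi\ge0.\end{array}\tag{2}$$

The feasible set is the line $\xi=0$, EB holds globally, and the origin is not even weakly stationary. On the parabolas $\xi=t^2$ and $\xi=2t^2$ the constraints take the same values in a different order. This forces spurious local minimizers on penalized problems. Our results are the following.

- For three inequalities together with a closed semialgebraic constraint set, a problem-independent scheme that is reliable under EB exists if and only if the set is asymptotically convex (Theorem 3.2). When one exists, the quadratic penalty is one.
- For $p,m\ge1$, no necessary multiplier test implies weak stationarity under EB (Theorem 3.4). This covers MPEC-AKKT and every strengthening of it by further relations between constraint values and multipliers.
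- A new sequential condition, which inspects the linearized constraints, is necessary without any CQ. Its multipliers are bounded for all objectives exactly when EB holds (Theorems 4.2 and 4.3).
- Under EB and the other assumptions listed in the abstract, an exact penalty method has only B-stationary limit points and needs $O(\varepsilon^{-2})$ iterations (Theorem 5.2). The task it solves is NP-hard (Theorem 5.3).

The obstruction differs from the price of inexactness found by Kanzow and Schwartz [19], since our subproblems are solved to exact local optimality. Convergence to B-stationary points was previously obtained under MPEC-MFCQ [23], under a linear independence CQ [8], and for linear constraints [15]. Our method is assembled from classical ingredients: exact penalization [10, 27], proximal linearized steps [21] and an adaptive penalty parameter [11].

Section 2 fixes the notation. Section 3 contains the two impossibility theorems. Section 4 introduces the new sequential condition and relates it to known CQs. Section 5 presents the method and its cost, and Section 6 concludes.

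## 2 Preliminaries and basic assumptions

Norms are Euclidean, and $\nabla F$ is the Jacobian of $F$. For a nonempty closed set $\Lambda$, we write $\Pi_\Lambda$ for the set-valued projection, $T_\Lambda$ for the tangent cone and $N_\Lambda$ for the limiting normal cone. We use that $N_\Lambda$ has closed graph and that $y-z\in N_\Lambda(z)$ for $z\in\Pi_\Lambda(y)$ [25, Proposition 6.6 and Example 6.16].

Problem (1) is an instance of

$$\text{minimize } f(x)\quad\text{subject to}\quad F(x)\in\Lambda\subset\mathbb R^s,\tag{3}$$

with $F=(g,h,(H_1,G_1),\dots,(H_m,G_m))$ and

$$\Lambda=\mathbb R^p_-\times\{0\}^q\times\mathcal C^m,\qquad \mathcal C:=\{(a,b):a\ge0,\ b\ge0,\ ab=0\}.\tag{4}$$

Unless (4) is specified, $\Lambda$ is any nonempty closed set. The functions $f,F$ are always $C^1$. The feasible set is $\Omega$. The infeasibility and its linearization are

$$v(x):=\operatorname{dist}(F(x),\Lambda),\qquad v(x;d):=\operatorname{dist}(F(x)+\nabla F(x)d,\Lambda).$$

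Since $F$ is $C^1$,

$$v(x+d)-v(x;d)=o(\|d\|)\quad\text{as }(x,d)\to(x^*,0).\tag{5}$$

**Definition 2.1.** EB holds at $x^*\in\Omega$ with constant $\kappa>0$ if $\operatorname{dist}(x,\Omega)\le\kappa\,v(x)$ for all $x$ near $x^*$.

**Definition 2.2.** A point $x^*\in\Omega$ is

1. *M-stationary* if $\nabla f(x^*)+\nabla F(x^*)^\top\gamma=0$ for some $\gamma\in N_\Lambda(F(x^*))$;
2. *B-stationary* if $\langle\nabla f(x^*),d\rangle\ge0$ whenever $\nabla F(x^*)d\in T_\Lambda(F(x^*))$;
3. *without multipliers* if the equation in item 1 has no solution $\gamma\in\mathbb R^s$ at all.

A point without multipliers is not weakly stationary.

**Definition 2.3** ([24]). An *MPEC-AKKT sequence* at $x^*\in\Omega$ consists of $x^k\to x^*$, $z^k\to F(x^*)$ with $z^k\in\Lambda$, and $\gamma^k\in N_\Lambda(z^k)$ such that

$$\nabla f(x^k)+\nabla F(x^k)^\top\gamma^k\to0.\tag{6}$$

MPEC-CCP holds at $x^*$ if $(x,z)\mapsto\nabla F(x)^\top N_\Lambda(z)$ is outer semicontinuous at $(x^*,F(x^*))$.

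An MPEC-AKKT sequence yields M-stationarity if $\{\gamma^k\}$ has a bounded subsequence, or if MPEC-CCP holds [24, Theorem 3.5].

We also need the Nash curve selection lemma [9, Proposition 8.1.13]. If $E$ is semialgebraic and $a\in\operatorname{cl}E$, there is a real-analytic curve on $(-1,1)$ that equals $a$ at $0$ and maps $(0,1)$ into $E$.

## 3 Penalty schemes and multiplier tests under the error bound

### 3.1 Penalty and relaxation schemes

**Definition 3.1.** A *scheme* for $\Lambda$ is a sequence of lower semicontinuous functions $\psi_k:\mathbb R^s\to[0,\infty]$ such that

- (S1) $\psi_k(y)\to0$ for every $y\in\Lambda$;
- (S2) $\psi_k(y^k)\to\infty$ whenever $y^k\to y\notin\Lambda$;
- (S3) the restriction of each $\psi_k$ to $\operatorname{conv}\Lambda$ is continuous at the points of $\Lambda$.

The scheme *produces* $x^*$ in problem (3) if, along a subsequence, there are local minimizers $x^k\to x^*$ of $f+\psi_k\circ F$ with finite values. It is *reliable under EB* if, in every problem (3), each feasible point that it produces and at which EB holds is M-stationary.

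Examples are the penalties $k\operatorname{dist}(\cdot,\Lambda)^\alpha$ with $\alpha>0$ and the complementarity penalty $k\sum_iH_iG_i$ with the other constraints kept. Indicator functions give the relaxations of Scholtes [26] and of Kanzow and Schwartz [18]. Condition (S3) excludes leaving the nonconvex constraint untouched, while convex constraints may be enforced exactly. We assume no smoothness, separability or symmetry.

**Definition 3.2.** A closed set $\Gamma$ is *asymptotically convex at* $y^*\in\Gamma$ if

$$\operatorname{dist}\big(\tfrac{a+b}2,\Gamma\big)=o(\|a-b\|)\quad\text{as }a,b\to y^*\text{ in }\Gamma.$$

It is *asymptotically convex* if this holds at all its points.

This is a midpoint relative of super-regularity [20]. Closed convex sets and closed $C^1$ submanifolds have the property. By scaling, a closed cone has it only if it is convex. So it fails for complementarity, vanishing and switching constraints, and for nontrivial cardinality and rank constraints.

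The next lemma is a quantitative form of the Bunt–Motzkin theorem on nearest points. The use of the squared distance follows Asplund [7].

**Lemma 3.1.** *If a closed set $\Gamma$ is not asymptotically convex at $y^*$, there are $c>0$ and pairs of distinct points $u,w\in\Gamma$, arbitrarily close to $y^*$, such that*

$$\operatorname{dist}((1-\lambda)u+\lambda w,\Gamma)\ge c\,\lambda(1-\lambda)\|w-u\|\qquad\forall\lambda\in[0,1].\tag{7}$$

*Proof.* For some $\alpha\in(0,1]$ there are $a,b\in\Gamma$, arbitrarily close to $y^*$, with $\delta:=\|a-b\|/2>0$ and whose midpoint $y$ satisfies $\operatorname{dist}(y,\Gamma)\ge\alpha\delta$. Put $\eta:=\alpha^2/4$ and

$$\phi(z):=\operatorname{dist}(z,\Gamma)^2-(1+\eta)\|z-y\|^2.$$

Averaging the squared distances to $a$ and $b$ gives $\operatorname{dist}(z,\Gamma)^2\le\|z-y\|^2+\delta^2$. Hence $\phi(z)\le\delta^2-\eta\|z-y\|^2$, while $\phi(y)>0$. So $\phi$ has a maximizer $z$, and

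$$\|z-y\|\le2\delta/\alpha,\qquad 0<R:=\operatorname{dist}(z,\Gamma)\le3\delta/\alpha.$$

We claim that $y':=y-\eta(z-y)$ lies in $\operatorname{conv}\Pi_\Gamma(z)$. Otherwise some $e$ satisfies $\langle y'-u,e\rangle>0$ for all $u\in\Pi_\Gamma(z)$. For $u_t\in\Pi_\Gamma(z+te)$, expanding the squares gives

$$\phi(z+te)-\phi(z)\ge2t\langle y'-u_t,e\rangle-\eta t^2\|e\|^2.$$

As $t\downarrow0$, all cluster points of $u_t$ lie in $\Pi_\Gamma(z)$. The right-hand side is therefore positive for small $t>0$, a contradiction.

Since $\|y'-y\|\le\alpha\delta/2$, we have $\operatorname{dist}(y',\Gamma)\ge\alpha\delta/2$. By the claim there are $u,w\in\Pi_\Gamma(z)$ with $\|u-w\|\ge\alpha\delta/2\ge\alpha^2R/6$. The point $y_\lambda=(1-\lambda)u+\lambda w$ satisfies $\|y_\lambda-z\|^2=R^2-\lambda(1-\lambda)\|u-w\|^2$. Thus

$$\operatorname{dist}(y_\lambda,\Gamma)\ge R-\|y_\lambda-z\|\ge\frac{\lambda(1-\lambda)\|u-w\|^2}{2R}.$$

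This is (7) with $c=\alpha^2/12$. Finally, $u$ and $w$ are within $5\delta/\alpha$ of $y$. □

**Theorem 3.2.** *Let $\Gamma$ be a nonempty closed semialgebraic set and let $\Lambda=\mathbb R^3_-\times\Gamma$. The following are equivalent.*

*(a) $\Gamma$ is asymptotically convex.*

*(b) The quadratic penalty $\psi_k=\frac k2\operatorname{dist}(\cdot,\Lambda)^2$ is reliable under EB.*

*(c) Some scheme for $\Lambda$ is reliable under EB.*

*If (a) fails, every scheme produces a feasible point without multipliers in some problem with two variables and $C^\infty$ data, whose feasible set is a line and whose error bound holds on the whole plane.*

*Proof.* (a)⇒(b). Let $x^k\to x^*\in\Omega$ be local minimizers of $f+\frac k2v^2$, and let EB hold at $x^*$ with constant $\kappa$. Take $z^k\in\Pi_\Lambda(F(x^k))$. Then $x^k$ also minimizes $f+\frac k2\|F-z^k\|^2$ locally, so

$$\nabla f(x^k)+\nabla F(x^k)^\top\gamma^k=0,\qquad\gamma^k:=k(F(x^k)-z^k)\in N_\Lambda(z^k).$$

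It suffices to bound $\gamma^k$. We may assume $r_k:=v(x^k)>0$, since otherwise $\gamma^k=0$. Put $\nu^k:=(F(x^k)-z^k)/r_k$. Choose $\hat x^k\in\Omega$ with $\|\hat x^k-x^k\|\le\kappa r_k$, and set $b^k:=F(\hat x^k)-z^k$. Then $\|b^k\|\le Cr_k$ for some $C$.

The set $\Lambda$ is asymptotically convex and contains $z^k$ and $z^k+b^k$. Taking midpoints $j$ times gives $\operatorname{dist}(z^k+\lambda b^k,\Lambda)=o(r_k)$ for each fixed $\lambda=2^{-j}$. Hence $\|r_k\nu^k-\lambda b^k\|\ge r_k-o(r_k)$. Squaring gives $\limsup_k\langle\nu^k,b^k\rangle/r_k\le\lambda C^2/2$. Since $j$ is arbitrary, this upper limit is nonpositive. Consequently,

$$\langle\nabla F(x^k)^\top\nu^k,\hat x^k-x^k\rangle=\langle\nu^k,b^k\rangle-r_k+o(r_k)\le-r_k+o(r_k).$$

So $\liminf\|\nabla F(x^k)^\top\nu^k\|\ge1/\kappa$, and $\limsup\|\gamma^k\|\le\kappa\|\nabla f(x^*)\|$.

(b)⇒(c) is immediate. It remains to prove the last assertion, which gives (c)⇒(a). Suppose that asymptotic convexity fails at $y^*$, and fix a scheme $\{\psi_k\}$.

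*Step 1: six constraint maps.* The pairs of distinct points of $\Gamma$ satisfying (7) form a semialgebraic set. By Lemma 3.1 and curve selection, there are analytic curves $u(r),w(r)$ that equal $y^*$ at $r=0$ and form such a pair for $0<r<1$. Write

$$w(r)-u(r)=3r^je(r),$$

with $j\ge1$ and $e$ analytic and nonzero on $[0,1/2]$. Let $\pi(a_1,a_2,a_3):=(a_3,a_1,a_2)$. For $i\in\mathbb Z/6\mathbb Z$, $r\in[0,1/2]$ and $\xi\in\mathbb R$, define

$$A_i(r,\xi):=\begin{cases}\big(\pi^i(3\xi-7r^j,-\xi,-2\xi),\ u(r)+\xi e(r)\big),& i\text{ even},\\[2pt]\big(\pi^i(3\xi-7r^j,-\xi,-2\xi),\ w(r)-\xi e(r)\big),& i\text{ odd}.\end{cases}$$

The triple inside $\pi^i$ equals $-r^j(4,1,2)$ at $\xi=r^j$ and $-r^j(1,2,4)$ at $\xi=2r^j$. Moreover, $\pi(1,2,4)=(4,1,2)$ and $w=u+3r^je$. This gives the key identity

$$A_i(r,r^j)=A_{i+1}(r,2r^j).\tag{8}$$

*Step 2: the error bound.* Clearly $A_i(r,0)\in\Lambda$. We bound $\operatorname{dist}(A_i(r,\xi),\Lambda)$ from below in three ranges.

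- If $\xi<0$, the component $-\xi$ gives the bound $|\xi|$.
- If $0<\xi\le\frac83r^j$, inequality (7) with $\lambda=\xi/(3r^j)\le8/9$ gives the bound $c\|e(r)\|\xi/9$.
- If $\xi>\frac83r^j$, the component $3\xi-7r^j$ gives the bound $3\xi/8$.

Hence, for some $c'>0$,

$$\operatorname{dist}(A_i(r,\xi),\Lambda)\ge c'|\xi|.\tag{9}$$

*Step 3: six problems.* Put $y^\circ:=(0,y^*)\in\Lambda$. By (S1) we may restrict attention to large $k$, for which $\psi_k(y^\circ)<\infty$. The points $A_i(r,2r^j)$ lie in $\operatorname{conv}\Lambda$ and tend to $y^\circ$ as $r\downarrow0$. By (S3) there are $\delta_k>0$ such that

$$\psi_k(A_i(r,2r^j))<\psi_k(y^\circ)+1/k\qquad\text{for all }i\text{ and }0\le r\le\delta_k.$$

Choose a $C^\infty$ function $r:\mathbb R\to[0,1/2]$ that vanishes only at $0$ and satisfies $r(1/k)\le\delta_k$. For instance, sum sufficiently small multiples of smooth cutoff functions, the $l$-th being positive exactly for $|t|>1/(l+1)$.

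Problem $i$ is to minimize $-t$ subject to $F_i(t,\xi):=A_i(r(t),\xi)\in\Lambda$. By (9), its feasible set is the line $\xi=0$ and its error bound is global. Since $r'(0)=0$, we have $\partial_tF_i(0,0)=0$. Thus the origin is without multipliers.

*Step 4: spurious local minimizers.* Write $\ell(t):=r(t)^j$ and

$$\Phi_{k,i}(t,\xi):=-t+\psi_k(F_i(t,\xi)),\qquad m_{k,i}:=\min_{|t|\le1}\Phi_{k,i}(t,2\ell(t)).$$

Taking $t=1/k$ shows that

$$m_{k,i}<\psi_k(y^\circ)=\Phi_{k,i}(0,0).\tag{10}$$

Some index $i$ minimizes $m_{k,i}$ for infinitely many $k$. Fix this $i$ and consider only those $k$. Let

$$W:=\{(t,\xi):|t|\le1,\ \ell(t)\le\xi\le3\}.$$

On the lower edge $\xi=\ell(t)$, identity (8) gives $\Phi_{k,i}\ge m_{k,i+1}\ge m_{k,i}$. On the other hand, $W$ contains the curve $\xi=2\ell(t)$, so $\min_W\Phi_{k,i}\le m_{k,i}$.

If this last inequality is strict, no minimizer over $W$ lies on the lower edge. If it is an equality, there is a minimizer on the curve $\xi=2\ell(t)$. By (10) it has $t\ne0$, so it too is off the lower edge. In both cases we obtain a minimizer $x^k$ of $\Phi_{k,i}$ over $W$ that is off the lower edge.

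By (10) and (S1), the values $\psi_k(F_i(x^k))$ are bounded. By (S2), every limit point of $\{x^k\}$ is feasible. The only feasible point of $W$ is the origin, so $x^k\to0$. For large $k$, the point $x^k$ is therefore interior to $W$ and is a local minimizer of $\Phi_{k,i}$. The scheme produces the origin in problem $i$. □

For MPECs and the customary schemes, the counterexample can be taken quadratic.

**Corollary 3.3.** *Let $\Lambda$ be given by (4), with $p\ge3$ and $m\ge1$. No scheme is reliable under EB. Suppose also that the scheme satisfies $\psi_k(y)\le\psi_k(0)+C_k\|y\|$ for $y\in\operatorname{conv}\Lambda$ in a neighborhood of $0$ that may depend on $k$. Then it produces the origin in one of the six problems obtained from (2) by cyclically permuting the inequalities and possibly exchanging $H$ and $G$. Any further constraint functions are taken to be zero.*

*Proof.* The first assertion holds because $\mathcal C$ is a nonconvex cone. For the second, repeat the proof with $u(r)=(3r,0)$, $w(r)=(0,3r)$, $e=(-1,1)$, $j=1$ and $r(t)=t^2$. Now (8) and (9) hold for all $r\ge0$. Inequality (10) follows from $\Phi_{k,i}(t,2t^2)\le\psi_k(0)-t+O(t^2)$. □

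*Remark 1.* Auxiliary variables do not help. Suppose that the subproblems minimize $f(x)+\Psi_k(F(x),\eta)$, that $\psi_k:=\min_\eta\Psi_k(\cdot,\eta)$ is attained, and that $\{\psi_k\}$ is a scheme. Each $x^k$ above then extends to a local minimizer $(x^k,\eta^k)$.

The theorem rules out a convergence guarantee based on local optimality in the subproblems. It does not say that a particular solver will select the bad minimizers.

Definition 3.1 requires $\psi_k$ to be fixed in advance. The next example shows that adaptive, safeguarded multiplier estimates do not remove the obstruction.

**Example 3.1.** For problem (2), consider the augmented Lagrangian

$$-t+\tfrac\rho2\operatorname{dist}(F(t,\xi)+\bar\gamma/\rho,\Lambda)^2,$$

with $\bar\gamma$ in a bounded set. Substitute $t=\rho^{-1/3}\tau$ and $\xi=\rho^{-2/3}\zeta$, and multiply by $\rho^{1/3}$. The result converges to $-\tau+\frac12v(\tau,\zeta)^2$ as $\rho\to\infty$, uniformly on bounded sets and in $\bar\gamma$. Near points with $\zeta=\frac{12}5\tau^2>0$, this limit equals

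$$-\tau+\tfrac15\tau^4+5\big(\zeta-\tfrac{12}5\tau^2\big)^2.$$

It has a strict local minimizer with $\tau^3=5/4$. So, for all large $\rho$ and all such $\bar\gamma$, the augmented Lagrangian has a local minimizer within $O(\rho^{-1/3})$ of the origin.

### 3.2 Multiplier tests

We turn to sequential optimality conditions, without assuming that they come from a scheme.

**Definition 3.3.** A *multiplier test* for $\Lambda$ is a decreasing sequence of arbitrary sets $\mathcal T_k\subset\mathbb R^s\times\mathbb R^s$. A feasible point $x^*$ *passes* it if there are $x^k\to x^*$ and $\gamma^k$ satisfying (6) and $(F(x^k),\gamma^k)\in\mathcal T_k$. The test is *necessary* if every local minimizer of every problem (3) passes it.

MPEC-AKKT is the test

$$\mathcal T_k=\{(y,\gamma):\gamma\in N_\Lambda(z)\text{ for some }z\in\Lambda\text{ with }\|y-z\|\le1/k\}.$$

The AKKT and complementary AKKT conditions [2, 6] for (1), and the conditions of [4], are also of this form. Consider the polynomial MPEC in the variables $(t,\xi,\sigma,\theta)$

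$$\begin{array}{ll}\text{minimize}&-t\\ \text{subject to}&g:=-\sigma t^2+(\sigma-1)\xi\le0,\\ &0\le H:=\theta^2t^2+(1-\theta^2)\xi\ \perp\ G:=\xi\ge0.\end{array}\tag{11}$$

**Theorem 3.4.** *Let $\Lambda$ be given by (4), with $p,m\ge1$. Every necessary multiplier test is passed by a feasible point without multipliers at which EB holds. Such a point exists in (11), or in (11) with $H$ and $G$ exchanged. Any further constraint functions are taken to be zero.*

*Proof.* Zero constraint functions contribute nothing to (6), so we omit their components. Put $\bar y:=(-1,1,1)$. The problem of minimizing $-t$ subject to $t^2\bar y\in\Lambda$ has $t=0$ as its only feasible point. By necessity, there are $t_k\to0$ and $\gamma^k=(\alpha_k,\beta_k,\beta_k')$ with

$$(t_k^2\bar y,\gamma^k)\in\mathcal T_k,\qquad-1+2t_k\langle\gamma^k,\bar y\rangle\to0.\tag{12}$$

The sets $\mathcal T_k$ decrease, so we may pass to subsequences. After possibly exchanging $H$ and $G$, assume $|\beta_k'|\le|\beta_k|$ for all $k$.

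Write $\tau=\theta^2$ and $a=(-\sigma,\tau,0)$. The constraint map of (11) is $F=t^2a+\xi(\bar y-a)$. Where $\xi=t^2$, we have

$$F=t^2\bar y,\qquad\partial_tF=2ta,\qquad\partial_\xi F=\bar y-a,\qquad\partial_\sigma F=\partial_\theta F=0.$$

Suppose that $(\sigma_k,\tau_k)\to(\bar\sigma,\bar\tau)$, that $\tau_k\ge0$, and that $(\sigma_k,\tau_k)$ solves $\langle\gamma^k,\bar y-a\rangle=0$, that is,

$$\alpha_k(\sigma-1)+\beta_k(1-\tau)+\beta_k'=0.\tag{13}$$

By (12), the points $(t_k,t_k^2,\sigma_k,\sqrt{\tau_k})$ and multipliers $\gamma^k$ then show that $x^*:=(0,0,\bar\sigma,\sqrt{\bar\tau})$ passes the test. This point is feasible, and it is without multipliers because $\partial_tF(x^*)=0$. We now choose $(\sigma_k,\tau_k)$ so that EB holds at $x^*$.

Set $\tau_k^0:=1+\beta_k'/\beta_k\in[0,2]$, with $\tau_k^0:=1$ if $\beta_k=0$. The solution set of (13) contains a line $(1,\tau_k^0)+\mathbb Re^k$ with $\|e^k\|=1$. Assume $\tau_k^0\to\tau^0$ and $e^k\to e$. After a change of sign, either $e_2<0$ or $e=(1,0)$. Choose

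$$(\sigma_k,\tau_k):=\begin{cases}(1,\tau_k^0),&\tau^0\ne1,\\(1,\tau_k^0)+\frac12e^k,&\tau^0=1.\end{cases}$$

Then $\tau_k\ge0$ for large $k$, $\bar\sigma>0$, and the limit falls in one of the three cases below. Near $x^*$, all points with $\xi=0$ are feasible, and

$$v\ge\max\{g,\,-G,\,\min(|H|,|G|)\}.$$

In particular, $v\ge|\xi|$ if $\xi\le0$. So let $\xi>0$.

- *Case $\bar\tau<1$.* Both $H$ and $G$ are at least $(1-\tau)\xi$. Hence $v\ge(1-\tau)\xi$.
- *Case $(\bar\sigma,\bar\tau)=(3/2,1)$.* The identity $\sigma H+\tau g=(\sigma-\tau)\xi$ shows that $H$ or $g$ is at least $\frac{\sigma-\tau}{\sigma+\tau}\xi$. Since $G=\xi$, so is $v$.
- *Case $\bar\sigma=1<\bar\tau$.* Replacing $\xi$ by $\xi':=\tau t^2/(\tau-1)$ gives $H=0$ and $G\ge0$, and the same identity gives $g\le0$. That point is therefore feasible. At the original point, $|H|=(\tau-1)|\xi-\xi'|$, so $v\ge\min\{1,\tau-1\}\operatorname{dist}(x,\Omega)$.

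In each case EB holds at $x^*$. □

EB implies the MPEC Abadie and Guignard CQs. Corollary 3.3 and Theorem 3.4 therefore rule out guarantees under those CQs as well.

## 4 A sequential optimality condition and its relationship with MPEC-CQs

By Theorem 3.4, a stopping test that is reliable under EB needs more information than constraint values, multipliers and the Lagrangian residual. One additional number computed from the Jacobian is enough.

**Definition 4.1.** The *restoration modulus* at an infeasible point $x$ is

$$\omega(x):=\inf\{\|d\|/v(x):\ v(x;d)\le v(x)/2\}\in(0,\infty].$$

At feasible points we set $\omega(x):=0$. A feasible point $x^*$ is a *linearized AKKT* (MPEC-LAKKT) point if there are an MPEC-AKKT sequence at $x^*$ and positive numbers $\varepsilon_k\to0$ such that

$$\min\{\|\gamma^k\|,1/\varepsilon_k\}\le3\big(1+\|\nabla f(x^k)\|\big)\,\omega(x^k).\tag{14}$$

Thus a large multiplier is accepted only if no short step, towards any branch of $\Lambda$, halves the linearized infeasibility. Inequality (14) uses only first-order data at $x^k$. Every MPEC-AKKT sequence with $\omega(x^k)\to\infty$ eventually satisfies it, with $\varepsilon_k=1/\min\{k,\omega(x^k)\}$.

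The next lemma uses the standard argument based on Ekeland's principle [12].

**Lemma 4.1.** *If EB holds at $x^*\in\Omega$ with constant $\kappa$, then $\omega\le\kappa$ near $x^*$. If EB fails at $x^*$, there are $x^k\to x^*$, $z^k\in\Pi_\Lambda(F(x^k))$ and unit vectors $\nu^k\in N_\Lambda(z^k)$ with*

$$\omega(x^k)\to\infty,\qquad\|\nabla F(x^k)^\top\nu^k\|\le1/k.$$

*Proof.* Under EB, let $x+d$ be a feasible point nearest to $x$. Then $\|d\|\le\kappa v(x)$, and $v(x;d)=o(v(x))$ by (5). This proves the first assertion.

If EB fails, take $a^k\to x^*$ with $\operatorname{dist}(a^k,\Omega)>k\,v(a^k)$. Ekeland's principle gives $x^k$ with $\|x^k-a^k\|\le k\,v(a^k)$ and

$$v(x)+\tfrac1k\|x-x^k\|\ge v(x^k)\qquad\forall x.\tag{15}$$

The points $x^k$ are infeasible and tend to $x^*$. If $\|d^k\|=O(v(x^k))$ along a subsequence, then (5) and (15) give $v(x^k;d^k)\ge(1-o(1))v(x^k)$. Hence $\omega(x^k)\to\infty$.

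By (15), $x^k$ also minimizes $\|F(x)-z^k\|+\frac1k\|x-x^k\|$. This gives the last inequality with $\nu^k=(F(x^k)-z^k)/v(x^k)$. □

**Theorem 4.2.** *Every local minimizer of (3) is an MPEC-LAKKT point.*

*Proof.* Let $x^*$ minimize $f$ over the feasible points of a closed ball centered at $x^*$. Let $x^k$ minimize $f(x)+\|x-x^*\|^2+\frac k2v(x)^2$ over that ball. The minimum is at most $f(x^*)$, so every limit point of $\{x^k\}$ is feasible and equals $x^*$. Take $z^k\in\Pi_\Lambda(F(x^k))$ and $\gamma^k=k(F(x^k)-z^k)$. As in the proof of Theorem 3.2, this is an MPEC-AKKT sequence, with $\|\gamma^k\|=k\,v(x^k)$.

If $\omega(x^k)$ is unbounded, or if infinitely many $x^k$ are feasible, a subsequence satisfies (14). Otherwise choose $d^k$ attaining $\omega(x^k)$. Then $\|d^k\|=O(v(x^k))$ and $v(x^k+d^k)\le(\frac12+o(1))v(x^k)$. Comparing the penalized values at $x^k$ and $x^k+d^k$ gives

$$\big(\tfrac38-o(1)\big)k\,v(x^k)^2\le\big(\|\nabla f(x^k)\|+o(1)\big)\,\omega(x^k)\,v(x^k).$$

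Since $8/3<3$, inequality (14) holds for large $k$. □

**Theorem 4.3.** *Let $x^*\in\Omega$.*

1. *EB holds at $x^*$ if and only if, for every objective, every MPEC-LAKKT sequence at $x^*$ has bounded multipliers.*
2. *If $x^*$ is an MPEC-LAKKT point and either EB or MPEC-CCP holds at $x^*$, then $x^*$ is M-stationary.*

*Proof.* Under EB, Lemma 4.1 and (14) give $\|\gamma^k\|\le3\kappa(1+\|\nabla f(x^k)\|)$ for large $k$. If EB fails, take $f=0$ and $\gamma^k=\sqrt k\,\nu^k$, with the sequences of Lemma 4.1. This is an MPEC-LAKKT sequence with unbounded multipliers. Item 2 follows from item 1 and the observation after Definition 2.3. □

In particular, one sequential condition now yields M-stationarity under each of MPEC-CCP, MPEC-pseudonormality and MPEC-quasinormality, which are compared in [24, Section 4.3].

## 5 Algorithmic consequences

### 5.1 An exact penalty method with linearized subproblems

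In this subsection $\nabla f$ and $\nabla F$ are locally Lipschitz. Put $P_\rho:=f+\rho v$.

**Algorithm 5.1.**

*Step 1 (Initialization).* Choose $x^0$ and $\rho_0\ge1$. Set $\mu:=1$ and $k:=0$.

*Step 2 (Subproblem).* Compute a global minimizer $d^k$ of

$$\langle\nabla f(x^k),d\rangle+\rho_k\,v(x^k;d)+\tfrac12\mu\rho_k\|d\|^2.\tag{16}$$

Set $\Delta_k:=\rho_kv(x^k)-\langle\nabla f(x^k),d^k\rangle-\rho_kv(x^k;d^k)$.

*Step 3 (Acceptance).* If $P_{\rho_k}(x^k+d^k)>P_{\rho_k}(x^k)-\Delta_k/2$, double $\mu$ and return to Step 2.

*Step 4 (Update).* If $\Delta_k<\min\{v(x^k),\rho_k^{-2}\}$, set $\rho_{k+1}:=2\rho_k$ and let $x^{k+1}$ be whichever of $x^0$ and $x^k+d^k$ has the smaller value of $P_{\rho_{k+1}}$. Otherwise set $\rho_{k+1}:=\rho_k$ and $x^{k+1}:=x^k+d^k$. Increase $k$ and go to Step 2.

For (1), the set $\Lambda$ is a union of $2^m$ polyhedra, so (16) reduces to $2^m$ convex programs.

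We record three facts. First, comparison with $d=0$ gives $\Delta_k\ge\frac12\mu\rho_k\|d^k\|^2$. Hence $\frac12\|d^k\|^2\le v(x^k)+\|\nabla f(x^k)\|\|d^k\|$, and trial points stay bounded when the iterates do. If $L$ is a Lipschitz constant of $\nabla f$ and $\nabla F$ on a ball containing all these points, then

$$P_{\rho_k}(x^k+d^k)\le P_{\rho_k}(x^k)-\Delta_k+\rho_kL\|d^k\|^2.$$

So Step 3 accepts once $\mu\ge4L$, and each iteration is finite. Along a bounded run, $\mu\le\bar\mu:=\max\{1,8L\}$.

Second, global optimality in (16) gives

$$\rho_kv(x^k)-\langle\nabla f(x^k),d\rangle-\rho_kv(x^k;d)-\tfrac12\bar\mu\rho_k\|d\|^2\le\Delta_k\qquad\forall d.\tag{17}$$

Third, take $z^k\in\Pi_\Lambda(F(x^k)+\nabla F(x^k)d^k)$. Replace $v(x^k;d)$ in (16) by $\|F(x^k)+\nabla F(x^k)d-z\|$. The pair $(d^k,z^k)$ minimizes the resulting finite convex function over $\mathbb R^n\times\Lambda$. By [25, Theorem 8.15], there is $\gamma^k\in N_\Lambda(z^k)$ with $\|\gamma^k\|\le\rho_k$ and $\nabla f(x^k)+\nabla F(x^k)^\top\gamma^k=-\mu\rho_kd^k$. Therefore

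$$\begin{aligned}\|\nabla f(x^k)+\nabla F(x^k)^\top\gamma^k\|&\le\sqrt{2\bar\mu\rho_k\Delta_k},\\ \|z^k-F(x^k)\|&\le v(x^k)+2\|\nabla F(x^k)\|\sqrt{2\Delta_k}.\end{aligned}\tag{18}$$

**Theorem 5.1.** *Assume that $\{x^k\}$ is bounded.*

1. *If $\{\rho_k\}$ is bounded, every limit point is feasible, B-stationary and M-stationary.*
2. *Otherwise, let $x^*$ be a limit point of the iterates at which $\rho_k$ is doubled. If $x^*$ is infeasible, it is stationary for the infeasibility, in the sense that $v(x^*+d)\ge v(x^*)-O(\|d\|^2)$. If $x^*$ is feasible, it is an MPEC-LAKKT point at which EB fails, and it is M-stationary if MPEC-CCP holds there.*

*Proof.* In case 1, eventually $\rho_k=\rho$, and Step 3 gives $\Delta_k\to0$. By Step 4, $v(x^k)\le\Delta_k$ for large $k$. So any limit point $x^*$ is feasible. It is M-stationary by (18) and $\|\gamma^k\|\le\rho$. Passing to the limit in (17) gives

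$$\langle\nabla f(x^*),d\rangle+\rho\,v(x^*;d)+\tfrac12\bar\mu\rho\|d\|^2\ge0\qquad\forall d.$$

If $\nabla F(x^*)d\in T_\Lambda(F(x^*))$, then $v(x^*;t_ld)=o(t_l)$ for some $t_l\downarrow0$. Hence $\langle\nabla f(x^*),d\rangle\ge0$.

In case 2, work along the subsequence in question, where $\rho_k\to\infty$ and $\Delta_k<\rho_k^{-2}$. Dividing (17) by $\rho_k$ gives $v(x^*)\le v(x^*;d)+\frac12\bar\mu\|d\|^2$. This proves the assertion for infeasible $x^*$.

If $x^*$ is feasible, (18) provides an MPEC-AKKT sequence. Also $v(x^k)>\Delta_k\ge0$. Suppose that $\omega(x^k)\le M$ along a further subsequence. Insert a step attaining $\omega(x^k)$ in (17) and divide by $v(x^k)$. We obtain

$$\tfrac12\rho_k\big(1-\bar\mu M^2v(x^k)\big)\le1+M\|\nabla f(x^k)\|,$$

which is impossible for large $k$. Hence $\omega(x^k)\to\infty$. Thus (14) holds, and EB fails by Lemma 4.1. □

**Theorem 5.2.** *Assume that $x^0$ is feasible, that $S:=\{x:P_{\rho_0}(x)\le f(x^0)\}$ is bounded, and that EB holds at every point of $\Omega\cap S$. Then the iterates stay in $S$, the parameters $\rho_k$ are bounded by a constant $\bar\rho$, and every limit point is feasible, B-stationary and M-stationary. For $\varepsilon\in(0,1]$, one of the first $O(\varepsilon^{-2})$ iterations satisfies*

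$$\|\nabla f(x^k)+\nabla F(x^k)^\top\gamma^k\|\le\varepsilon,\quad\|F(x^k)-z^k\|\le\varepsilon,\quad\gamma^k\in N_\Lambda(z^k),\quad\|\gamma^k\|\le\bar\rho.\tag{19}$$

*Proof.* By induction, $P_{\rho_k}(x^k)\le f(x^0)$. Hence $x^k$ and $x^k+d^k$ lie in $S$, and

$$\rho_kv(x^k)\le D:=f(x^0)-\min_Sf.$$

By compactness, $\operatorname{dist}(x,\Omega)\le\kappa v(x)$ on all of $S$ for some $\kappa$. Let $\beta$ bound $\|\nabla f\|$ and $\|\nabla F\|$ on $S$. Enlarge the ball defining $L$ so that it contains $\Pi_\Omega(S)$.

Insert in (17) a step $d$ to a nearest feasible point. Then $\|d\|\le\kappa v(x^k)$ and $v(x^k;d)\le\frac12L\|d\|^2$. Since $L\le\bar\mu$,

$$\Delta_k\ge v(x^k)\big(\rho_k-\beta\kappa-\bar\mu\kappa^2D\big).$$

So no doubling occurs once $\rho_k\ge1+\beta\kappa+\bar\mu\kappa^2D$, and

$$\rho_k\le\bar\rho:=\max\{\rho_0,\ 2(1+\beta\kappa+\bar\mu\kappa^2D)\}.$$

Theorem 5.1 now gives the assertion on limit points.

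There are at most $\log_2\bar\rho$ doublings of $\rho_k$. While $\rho_k$ is constant, the sum of the $\Delta_k$ is at most $2D$. Put $C:=\max\{2\bar\rho^2,2\bar\mu\bar\rho,(1+3\beta)^2\}$. Among the first

$$\big\lceil(1+\log_2\bar\rho)(1+2DC\varepsilon^{-2})\big\rceil\tag{20}$$

iterations, there is one without doubling and with $\Delta_k\le\varepsilon^2/C<\rho_k^{-2}$. For it $v(x^k)\le\Delta_k$, so (18) gives (19). □

Step 3 rejects at most $\log_2\bar\mu$ trial points in the whole run. Up to this term, (20) also bounds the number of evaluations and of subproblems.

### 5.2 The cost of convergence under the error bound

For $m=0$, subproblem (16) is a single convex program. We show that its combinatorial nature for large $m$ reflects the difficulty of the task itself.

Consider a formula in conjunctive normal form with $m$ variables and at most $w$ literals per clause. For $(t,\xi)\in\mathbb R\times\mathbb R^m$, assign the value $\xi_i$ to the $i$-th variable and $t^2-\xi_i$ to its negation. Let $\Sigma_l(t,\xi)$ be the sum of the values of the literals in clause $l$. Consider the quadratic MPEC

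$$\begin{array}{ll}\text{minimize}&-t\\ \text{subject to}&t^2-1\le0,\qquad t^2-\Sigma_l(t,\xi)\le0\quad\forall l,\\ &0\le\xi_i\perp t^2-\xi_i\ge0\quad\forall i.\end{array}\tag{21}$$

The origin is feasible. As before, $s$ is the number of components of $F$.

**Theorem 5.3.** *If the formula is satisfiable, then (21) satisfies the error bound on the whole space with $\kappa=(w+4)\sqrt m$. A satisfying assignment can be obtained by rounding any point $x$ for which some $\gamma$ satisfies*

$$\|\nabla f(x)+\nabla F(x)^\top\gamma\|\le\tfrac12,\qquad\|\gamma\|\le M,\qquad v(x)<\frac1{16M^2sw^2(w+1)}.\tag{22}$$

*Proof.* Given $x=(t,\xi)$, write $v=v(x)$. Choose $a_i\in\{0,1\}$ minimizing $|\xi_i-t^2a_i|$. The complementarity constraints give $|\xi_i-t^2a_i|\le v$. If $a$ violates clause $l$, then $\Sigma_l\le wv$, and so $t^2\le(w+1)v$. Therefore

$$t^2>(w+1)v\quad\Longrightarrow\quad a\text{ is a satisfying assignment}.\tag{23}$$

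Let $a'=a$ if $t^2>(w+1)v$, and otherwise let $a'$ be any satisfying assignment. In both cases $\|\xi-t^2a'\|\le(w+2)\sqrt m\,v$. If $|t|\le1$, the point $(t,t^2a')$ is feasible. If $|t|>1$, it is within $2\sqrt m\,(t^2-1)\le2\sqrt m\,v$ of the feasible point $(\operatorname{sign}t,a')$. This proves the error bound.

Finally, $\partial_tF=2tb$ for a constant vector $b$ with $\|b\|\le w\sqrt s$. Under (22) we have $|{-1}+2t\langle b,\gamma\rangle|\le\frac12$. Hence $t^2\ge1/(16M^2sw^2)>(w+1)v$, and (23) applies. □

The Strong Exponential Time Hypothesis (SETH) [16] asserts that there is no $\delta>0$ such that, for every $w$, $w$-SAT with $m$ variables is solvable in time $(2-\delta)^m$ times a polynomial.

**Corollary 5.4.** *Suppose that a deterministic algorithm, given a satisfiable instance (21) and $\varepsilon>0$, returns $(x,\gamma)$ with $v(x)\le\varepsilon$, Lagrangian residual at most $1/2$, and $\|\gamma\|$ bounded by a fixed polynomial in $s$. If its running time is $\operatorname{poly}(s,1/\varepsilon)$, then P = NP. If its running time is $(2-\delta)^m\operatorname{poly}(s,1/\varepsilon)$ for some $\delta>0$, then SETH fails.*

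*Proof.* An inverse-polynomial $\varepsilon$ ensures (22). Run the algorithm for its allotted time, round its output, and check the assignment. This decides satisfiability. □

On satisfiable instances, take $x^0=0$ and $\rho_0=1$. The set $S$ then lies in $\{0\le t\le2,\ |\xi_i|\le6\}$, and $\kappa,\beta,L,D$ are polynomially bounded in $s$. By Theorem 5.2, Algorithm 5.1 solves the task of Corollary 5.4 with $2^m\operatorname{poly}(s)\,\varepsilon^{-2}$ convex programs. Under SETH, the base of this exponential is optimal.

## 6 Conclusions

The error bound suffices for the optimality theory of MPECs, but not for problem-independent penalization or for multiplier tests. In the presence of three inequalities, asymptotic convexity is the exact dividing line for semialgebraic constraint sets. This explains why convergence results for MPECs such as those in [24, 13, 17, 1] need a hypothesis other than EB.

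Linearized constraints supply the missing information. They give a sequential optimality condition that covers both EB and MPEC-CCP, and a method whose limit points are B-stationary under the assumptions of Theorem 5.2. The price is a combinatorial subproblem, and Corollary 5.4 shows that no polynomial-time method can replace it unless P = NP.

We have not determined whether Theorem 3.2 holds with fewer than three inequalities, or whether asymptotic convexity also characterizes the existence of reliable multiplier tests.
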